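# The irremovable part of the curse of dimensionality on Čech persistence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiraoka, Imoto, Kanazawa and Liu showed that noise with i.i.d. coordinates of variance $\nu$ in $\mathbb R^d$ displaces the Čech persistence diagram of a point cloud by an amount of order $\sqrt{\nu d}$. We ask how much of this error can be removed by someone who knows $\nu$ and $d$ and sees the observed diagrams in all degrees. The dimension tends to infinity, the sample size is fixed but arbitrary, and the error is the worst case over clouds. For corrections that are uniformly continuous in the bottleneck distance, with one modulus for all sample sizes, we find the exact answer in every degree $N\ge1$. The optimal error is $\kappa_N\sqrt{\nu d}$ for an explicit $\kappa_N>0$, with $\kappa_1\approx0.0173$. Up to an additive $o_{\mathbb P}(\sqrt d)$, the optimal multiplicative error is $((N+2)^2/(4N+4))^{1/4}$, which is about $3\%$ for loops. Without any continuity assumption, an error of order $\sqrt{\nu d}$ is still unavoidable, already for $N+4$ points.

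## 1 Introduction

### 1.1 Background

Let $P=(x_1,\dots,x_n)$ be a point cloud in a Euclidean space, with repeated points allowed. For $\sigma\subseteq[n]$, let $\operatorname{rad}(\sigma)$ be the radius of the smallest ball containing $\{x_i\}_{i\in\sigma}$. The Čech complex $\check C(r)$ consists of all $\sigma$ with $\operatorname{rad}(\sigma)\le r$. The Rips complex uses half the diameter of $\sigma$ instead.

We write $\mathrm D_j(P)$ for the persistence diagram of the Čech filtration in degree $j$, for reduced homology over a fixed field, and put $\mathbf D(P)=(\mathrm D_j(P))_{j\ge0}$. The bottleneck distance is denoted by $d_B$. For sequences of diagrams, $d_B$ is the maximum over all degrees. Two diagrams *agree up to a factor* $\Lambda$ if their coordinatewise logarithms are at bottleneck distance at most $\log\Lambda$.

### 1.2 Motivation

Hiraoka et al. [11] compare the diagram of a cloud with that of a noisy copy in the high-dimension low-sample-size (HDLSS) regime. Their Main Result B says that the Čech diagrams are at distance $O_{\mathbb P}(\sqrt d)$ and that this distance is unbounded. They place this inconsistency in the most severe class of their classification.

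A large displacement need not be a loss of information, since a known bias can be subtracted. For the Rips filtration, a change of the scale parameter reduces the error to $o_{\mathbb P}(\sqrt d)$ (Remark 3.6). We want to know how far the Čech error can be reduced by any such processing of the diagrams.

### 1.3 Related work

The concentration of high-dimensional noise near a regular simplex goes back to Hall, Marron and Neeman [10]. Its effect on squared distances is an additive bias, studied in [8] and, for heterogeneous noise, in [12]. Damrich, Berens and Kobak [7] show that noise eventually dominates Rips birth and death times, and they recommend spectral distances. Sansford, Whiteley and Rubin-Delanchy [13] bound the error of the uncorrected diagram up to a term depending on the noise level. The remedies in [7, 11, 12] act on the points or their distances. We know of no earlier bound on what can be recovered from the noisy Čech diagrams themselves.

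Beers et al. [4] study deformations of a noise-free cloud that preserve its diagrams, and Section 4.4 uses such a deformation. Section 3 measures how far the convex hull of a simplex is from the cloud, an idea behind the convexity defects of [1]. Our lower bounds follow Le Cam's two-point scheme.

### 1.4 Settings

We use the model of [11]. The original cloud $P$ has $n$ points in the coordinate subspace $\mathbb R^s\subseteq\mathbb R^d$. The observed cloud $P'$ has points $x_i+e_i$. The coordinates of the $e_i$ are i.i.d. with a fixed law of mean $0$ and variance $\nu>0$. We let $d\to\infty$ with $n,s$ fixed, and put
$$t_d=\sqrt{\nu d}.$$

Guarantees are required to hold uniformly in $P$, so $P$ may depend on $d$. Otherwise the empty diagram would already have bounded error. Our difficult clouds have the form $t_dX$. After rescaling, this means a fixed cloud $X$ with noise vectors of length about $1$.

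**Definition 1.1.** Fix $N\ge1$. A *correction* $\Psi$ is a family of Borel maps, indexed by $d,n,s$, that send a sequence of diagrams to a diagram. It may depend on the law of the noise. Its error is
$$\operatorname{err}(\Psi,P)=d_B\big(\Psi(\mathbf D(P')),\mathrm D_N(P)\big).$$

* $\Psi$ is *stable* if
$$d_B(\Psi(\mathbf A),\Psi(\mathbf A'))\le t_d\,\chi\big(d_B(\mathbf A,\mathbf A')/t_d\big)$$
for a nondecreasing function $\chi$, independent of $d,n,s$, with $\chi(0+)=0$.
* $\Psi$ *has factor* $\Lambda$ if, for all $n,s$ and every sequence of clouds $P$, its output is within $o_{\mathbb P}(\sqrt d)$ of a diagram that agrees with $\mathrm D_N(P)$ up to the factor $\Lambda$.

### 1.5 Our contributions

Throughout, put
$$\omega=\frac N{N+2},\qquad \kappa_N=\frac12\max_{0\le v\le\omega}\frac{v(\omega-v)}{\sqrt{2\omega(1-v^2)}},\qquad \Lambda_N=(1-\omega^2)^{-1/4}=\left(\frac{(N+2)^2}{4N+4}\right)^{1/4}.$$

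**Main Result A** (Theorems 3.5, 4.5). *For every $N\ge1$ there is an explicit stable correction, reading only $\mathrm D_N(P')$, such that*
$$\operatorname{err}(\Psi,P)\le\kappa_N\sqrt{\nu d}+o_{\mathbb P}(\sqrt d)$$
*uniformly in $P$, for all fixed $n,s$. No stable correction has this property with a smaller constant, even if it reads all degrees.*

Without correction the constant is at least $\sqrt{N/(N+1)}$. Indeed, no observed birth in degree $N$ occurs much before $t_d\sqrt{N/(N+1)}$ (Section 2), whereas a dense sample of a large sphere has a long bar born near $0$. For loops, the worst-case error can therefore be reduced more than fortyfold.

**Main Result B** (Theorems 3.5, 4.5). *For every $N\ge1$, the smallest factor that a stable correction can have is $\Lambda_N$.*

If the noise has a finite fourth moment, the remainders in both upper bounds are $O_{\mathbb P}(d^{1/4})$. The observed diagram then determines every loop to within $3\%$ plus $O_{\mathbb P}(d^{1/4})$. This is informative even for loops far smaller than the noise vectors.

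**Main Result C** (Theorem 4.6). *For every $N\ge1$ there is $c_N>0$ such that every correction, stable or not, satisfies*
$$\liminf_{d\to\infty}\ \sup_P\ \mathbb P\big(\operatorname{err}(\Psi,P)>c_N\sqrt{\nu d}\big)\ge\tfrac12,$$
*where $P$ ranges over clouds of $N+4$ points in $\mathbb R^{N+3}$.*

The observed points determine $\mathrm D_N(P)$ to within $o_{\mathbb P}(\sqrt d)$ (Remark 3.6). So the loss in these results occurs when the Čech diagrams are computed.

### 1.6 Organization

Section 2 replaces the noise by a deterministic lift of the cloud. Section 3 constructs the corrections, and Section 4 constructs the examples that limit all corrections. Section 5 lists open questions. The geometric inequality behind the constants is proved in Appendix A.

## 2 Preliminaries

### 2.1 Tools from persistent homology

We use four known results.

* **Stability** [5, 6]. If two filtration functions on a finite complex differ by at most $\varepsilon$, their diagrams are within $\varepsilon$. The same holds for the offset filtrations of two compact sets at Hausdorff distance at most $\varepsilon$.
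* **Induced matchings** [3]. Let $H\to M$ be a morphism of pointwise finite-dimensional persistence modules. Suppose that the transition maps of length $\gamma$ vanish on its kernel and cokernel. Then the diagram of $H$ is within $\gamma/2$ of the diagram of $M$ translated by $(\gamma/2,\gamma/2)$.
* **Nerve theorem** [2]. A finite union of compact convex sets has the homology of its nerve, naturally with respect to inclusions and refinements of covers.
* **Critical points** [9]. Call $z$ *critical* for a cloud if it lies in the convex hull of its nearest points, which form its *contact set*. Every positive Čech birth or death time is the radius of the contact set of a critical point.

### 2.2 Geometric representation of the observed cloud

Let $\Delta^\sigma$ be the set of probability vectors on $\sigma$. For $\lambda\in\Delta^\sigma$, put $x_\lambda=\sum_i\lambda_ix_i$ and
$$V(\lambda)=\sum_i\lambda_i\|x_i-x_\lambda\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2.$$
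The function $V$ is concave. The minimax theorem, applied to $\sum_i\lambda_i\|x_i-z\|^2$, gives $\operatorname{rad}(\sigma)^2=\max_{\Delta^\sigma}V$.

The *lift* $P^t\subseteq\mathbb R^s\times\mathbb R^n$ is obtained by appending to $x_i$ the $i$-th standard basis vector multiplied by $t$. This adds $2t^2$ to every squared distance. Hence the radius of $\sigma$ in $P^t$ satisfies
$$\operatorname{rad}_t(\sigma)^2=\max_{\lambda\in\Delta^\sigma}\big[V(\lambda)+t^2(1-\|\lambda\|^2)\big].\tag{1}$$

**Proposition 2.1.** *There is a random variable $\xi_d=o_{\mathbb P}(\sqrt d)$, depending only on $s$ and the noise, such that $d_B(\mathbf D(P'),\mathbf D(P^{t_d}))\le\xi_d$ for all $P$. If the noise has a finite fourth moment, then $\xi_d=O_{\mathbb P}(1)$.*

*Proof.* Split $e_i=e_i^\parallel+e_i^\perp$ along $\mathbb R^s$ and its orthogonal complement. Put
$$\xi_d=\max_i\|e_i^\parallel\|+\max_{i\ne j}\left|\frac{\|e_i^\perp-e_j^\perp\|}{\sqrt2}-t_d\right|.$$
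The law of large numbers gives the first estimate of $\xi_d$, and Chebyshev's inequality gives the second.

Deleting the $e_i^\parallel$ changes each radius by at most the first term. By the formula for $V$, the resulting radius lies between $\operatorname{rad}_{t_-}(\sigma)$ and $\operatorname{rad}_{t_+}(\sigma)$, where $\sqrt2\,t_\pm$ are the extreme distances between the $e_i^\perp$. Since $\operatorname{rad}_t(\sigma)$ is $1$-Lipschitz in $t$, stability finishes the proof. ∎

### 2.3 The reduced radius

By scaling, it suffices to study $t=1$. For a simplex $\sigma$ with $m$ vertices, let $u$ be the uniform vector on $\sigma$. Define the *reduced radius* $f(\sigma)\ge0$ by
$$f(\sigma)^2=\operatorname{rad}_1(\sigma)^2-\frac{m-1}m=\max_{\lambda\in\Delta^\sigma}\big[V(\lambda)-\|\lambda-u\|^2\big].$$
It is a continuous nondecreasing function of the pairwise distances in $\sigma$, and
$$V(u)\le f(\sigma)^2\le\operatorname{rad}(\sigma)^2.\tag{2}$$
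It need not increase under inclusion of simplices, so it does not define a filtration.

For $a\in[0,\infty)^m$, put $\Phi(a)=\max_\lambda[\lambda\cdot a-\|\lambda-u\|^2]$, the maximum being over probability vectors. This function is symmetric, convex and nondecreasing. It is at least the mean of $a$, and it commutes with adding a constant to all entries. By the minimax theorem,
$$f(\sigma)^2=\min_z\Phi\big((\|x_i-z\|^2)_{i\in\sigma}\big),\tag{3}$$
and the minimum is attained in the convex hull of $\sigma$.

**Lemma 2.2.** *Appending the entry $a_0=\min_ia_i$ to $a$ does not increase $\Phi$.*

*Proof.* Given $(\lambda_0,\dots,\lambda_m)$, put $\lambda_i'=\lambda_i+\lambda_0/m$ for $i\ge1$. The linear term does not decrease. The new penalty is $\min_c\sum_{i\ge1}(\lambda_i-c)^2$, which is at most the old one. ∎

Fix a degree $j\ge1$. Let $\mathsf Z(r)$ and $\mathsf B(r)$ be the $j$-cycles and $j$-boundaries of the Čech complex of $P$ at radius $r$. Let $\tilde{\mathsf Z}(r)$ be the space of $j$-cycles all of whose simplices have $f\le r$. Let $\tilde{\mathsf B}(r)$ be spanned by the boundaries of the $(j+1)$-simplices with $f\le r$. By (2),
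$$\mathsf Z(r)\subseteq\tilde{\mathsf Z}(r),\qquad\mathsf B(r)\subseteq\tilde{\mathsf B}(r).\tag{4}$$

Any two flags in a finite-dimensional space have a common adapted basis. So the $j$-cycles of the full simplex have a basis in which each element carries a *reduced pair* $(b,c)$, with the following property. The space $\tilde{\mathsf Z}(r)$ is spanned by the elements with $b\le r$, and $\tilde{\mathsf B}(r)$ by those with $c\le r$.

These two flags are reparametrizations of the cycles and boundaries of $P^1$. Hence $\mathrm D_j(P^1)$ consists of the off-diagonal points among
$$\left(\sqrt{b^2+\tfrac j{j+1}},\ \sqrt{c^2+\tfrac{j+1}{j+2}}\right).\tag{5}$$

The *reduced diagram* $\tilde{\mathrm D}_j(P)$ consists of the reduced pairs with $b<c$. It can be read from $\mathrm D_j(P^1)$ by inverting (5), and it is the diagram of the module
$$M(r)=\tilde{\mathsf Z}(r)\big/\big(\tilde{\mathsf Z}(r)\cap\tilde{\mathsf B}(r)\big).$$

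## 3 Removing most of the curse of dimensionality

We show that the reduced diagram is close to the original one. In this section the degree is $j=N$.

### 3.1 A geometric inequality

Consider the simplex formed by the two poles of a sphere of radius $r$ and $N$ copies of a point on the equator. By symmetry and concavity, its optimal $\lambda$ gives equal weights to the poles and spreads some weight $v$ evenly over the copies. Its reduced radius $h(r)$ therefore satisfies
$$h(r)^2=\max_v\left[(1-v^2)r^2-\frac{(\omega-v)^2}{2\omega}\right]=r^2-\frac{\omega^2r^2}{1+2\omega r^2}.\tag{6}$$
The function $h$ is increasing. Moreover $r/h(r)\le\Lambda_N^2$, with equality in the limit $r\to0$.

**Lemma 3.1.** *Let $v_*$ be the root of $2v-v^3=\omega$ in $(0,\omega)$, and put $r_*=\sqrt{(1-v_*^2)/(2\omega)}$. Then $v_*^2<0.382$ and*
$$\max_{r>0}\,(r-h(r))=r_*-h(r_*)=v_*^2r_*=2\kappa_N.$$

*Proof.* The function $2v-v^3$ increases to $1$ on $[0,(\sqrt5-1)/2]$ and is at least $1$ on the rest of $[0,1]$. So the root is unique and satisfies the stated bound.

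With $v=\omega/(1+2\omega r^2)$ we have $h=r\sqrt{1-\omega v}$ and $h'=(1-v^2)/\sqrt{1-\omega v}$. Thus $h'=1$ exactly when $v=v_*$, that is, when $r=r_*$. There $h=(1-v_*^2)r_*$. Since $r-h(r)$ tends to $0$ at both ends of $(0,\infty)$, this is its maximum.

The function maximized in the definition of $\kappa_N$ also has $v_*$ as its only interior critical point. Substituting $\omega-v_*=v_*(1-v_*^2)$ gives the value $v_*^2r_*$. ∎

The following core inequality is proved in Appendix A.

**Theorem 3.2.** *Let $y_1,\dots,y_m$, with $m\le N+2$, have reduced radius $f$. Suppose that their smallest enclosing ball is centered at $0$. Then*
$$\Phi\big((\|y_i\|^2)_i\big)^{1/2}\le\min\{f+2\kappa_N,\ \Lambda_N^2f\}.$$

### 3.2 Comparison of the reduced and the original diagrams

We first give a way of moving cycles. Let $\mathcal K$ be a complex on $[n]$, realized in $\Delta^{[n]}$. Let $F_i,G_i\subseteq|\mathcal K|$ be closed sets, for $i\in[n]$. Assume that the $G_i$ cover $|\mathcal K|$, and that every $\mu\in|\mathcal K|$ lies in some $F_i$ with $\mu_i>0$. For $\sigma\in\mathcal K$ and $\mu\in\Delta^\sigma$, put
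$$G(\mu)=\{i:\mu\in G_i\},\qquad S(\sigma,\mu)=G(\mu)\cup\{i\in\sigma:\mu\in F_i\}.$$

**Lemma 3.3.** *There is a continuous map $\pi$ from $|\mathcal K|$ to the complex generated by the sets $G(\mu)$ with the following property. Let $\mathcal K'\subseteq\mathcal K$ be a subcomplex, and let a complex $\mathcal L\supseteq\mathcal K'$ contain all $S(\sigma,\mu)$ with $\sigma\in\mathcal K'$. Then the restriction of $\pi$ to $|\mathcal K'|$ is homotopic in $|\mathcal L|$ to the inclusion.*

*Proof.* By compactness, choose $\varepsilon>0$ so that any subfamily of the sets $F_i,G_i,\Delta^\sigma$ has a common point whenever their open $\varepsilon$-neighborhoods do. Let $g$ and $\pi$ be partitions of unity subordinate to the open covers $F_i^\varepsilon\cap\{\mu_i>0\}$ and $G_i^\varepsilon$, respectively.

If $\mu\in\Delta^\sigma$, then $g(\mu)\in\Delta^\sigma$. Moreover, there is $\mu'\in\Delta^\sigma$ such that $\pi(\mu)$ is supported on $G(\mu')$ and $g(\mu)$ on $S(\sigma,\mu')$. Use the straight-line homotopies from the inclusion to $g$ and from $g$ to $\pi$. ∎

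Let $\mathcal L(r)$ be the complex of all subsets of $[n]$ in which every $(N+2)$-element subset has $f\le r$. It contains the full $N$-skeleton and $\check C(r)$. Its space of $N$-boundaries is $\tilde{\mathsf B}(r)$.

**Theorem 3.4.** *For every cloud $P$, the translate $\tilde{\mathrm D}_N(P)+(\kappa_N,\kappa_N)$ is within $\kappa_N$ of $\mathrm D_N(P)$. The dilate $\Lambda_N\tilde{\mathrm D}_N(P)$ agrees with $\mathrm D_N(P)$ up to the factor $\Lambda_N$.*

*Proof.* Put $r'=\min\{r+2\kappa_N,\Lambda_N^2r\}$. We shall prove
$$\tilde{\mathsf Z}(r)\subseteq\mathsf Z(r')+\tilde{\mathsf B}(r'),\qquad\mathsf Z(r)\cap\tilde{\mathsf B}(r)\subseteq\mathsf B(r').\tag{7}$$
By (4) there is a morphism $\mathsf Z/\mathsf B\to M$, and (7) says that its cokernel and kernel at $r$ die by $r'$. The induced matching theorem, in the variables $r$ and $\log r$, then gives the two claims. Both modules vanish near $r=0$, so taking logarithms is harmless.

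We apply Lemma 3.3 with the closed sets
$$F_i=\{\mu:\|x_i-x_\mu\|\le\|x_l-x_\mu\|\text{ whenever }\mu_l>0\},$$
$$G_i=\{\mu:\|x_i-x_\mu\|\le\|x_l-x_\mu\|\text{ for all }l\in[n]\}.$$

Let $|\sigma|\le N+2$, $f(\sigma)\le r$ and $\mu\in\Delta^\sigma$. Put $z=x_\mu$ and $R=\min_{\mu_l>0}\|x_l-z\|$. Project the points of $\sigma$ to their nearest points in the ball of radius $R$ about $z$. This does not increase distances. The points with $\mu_l>0$ move radially to the boundary sphere, so $z$ remains in their convex hull. Hence this ball is the smallest enclosing ball of the projected points.

It follows that $R\le\operatorname{rad}(\sigma)$. Moreover, Theorem 3.2 gives
$$\Phi(a)\le r'^2,\qquad\text{where }a_i=\min\{\|x_i-z\|^2,R^2\}\quad(i\in\sigma).$$
We draw three consequences.

1. The points of $G(\mu)$ have squared distance at most $\min a\le r'^2$ from $z$. So $G(\mu)\in\check C(r')$.
2. The points of $S(\sigma,\mu)$ are within $R$ of $z$. So $\operatorname{rad}(S(\sigma,\mu))\le\operatorname{rad}(\sigma)$.
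3. Let $|\sigma|=N+1$, and take $N+2$ points of $S(\sigma,\mu)$. After reordering, their squared distances to $z$ are bounded entrywise by $(a,\min a)$. So $S(\sigma,\mu)\in\mathcal L(r')$ by (3) and Lemma 2.2.

Let $\zeta\in\tilde{\mathsf Z}(r)$, and let $\mathcal K=\mathcal K'$ be generated by its simplices. By 1 and 3, $\zeta$ is homologous in $\mathcal L(r')$ to a cycle of $\check C(r')$. This is the first inclusion in (7).

Next let $\zeta\in\mathsf Z(r)$ bound a chain whose simplices have $f\le r$. Let $\mathcal K$ be generated by this chain and $\mathcal K'$ by $\zeta$. By 1, $\pi$ maps $\mathcal K$ into $\check C(r')$, so $\pi_*[\zeta]=0$ there. By 2, $\pi_*[\zeta]=[\zeta]$ in $\check C(r')$. This is the second inclusion. ∎

### 3.3 Results of the correction

Replace each pair $(\beta,\delta)$ of the observed diagram in degree $N$ by
$$\left(\sqrt{\big(\beta^2-\tfrac N{N+1}\nu d\big)_+},\ \sqrt{\big(\delta^2-\tfrac{N+1}{N+2}\nu d\big)_+}\right),$$
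and discard the pairs that land on or below the diagonal. The correction $\Psi^+$ then adds $\kappa_Nt_d$ to both coordinates. The correction $\Psi^\times$ multiplies both by $\Lambda_N$ instead.

**Theorem 3.5.** *Both corrections are stable. Put $\varepsilon_d=\sqrt{\xi_d^2+2t_d\xi_d}$. For all $P$,*
$$\operatorname{err}(\Psi^+,P)\le\kappa_Nt_d+\varepsilon_d,$$
*and the output of $\Psi^\times$ is within $\Lambda_N\varepsilon_d$ of a diagram that agrees with $\mathrm D_N(P)$ up to the factor $\Lambda_N$. Here $\varepsilon_d=o_{\mathbb P}(\sqrt d)$, and $\varepsilon_d=O_{\mathbb P}(d^{1/4})$ if the noise has a finite fourth moment.*

*Proof.* For $0\le\alpha\le t_d^2$, a change of $\varepsilon$ in $x\ge0$ changes $\sqrt{(x^2-\alpha)_+}$ by at most $\sqrt{\varepsilon^2+2t_d\varepsilon}$. The replacement sends the diagonal to points on or below the diagonal. So it turns a matching of cost $\varepsilon$ into one of cost at most $\sqrt{\varepsilon^2+2t_d\varepsilon}$, where a point whose partner is discarded is matched to the diagonal. This proves stability. Now combine Proposition 2.1 with Theorem 3.4, applied to $P/t_d$. ∎

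**Remark 3.6.** The known bias of squared distances gives two comparisons.

* For the Rips filtration, applying $x\mapsto\sqrt{(x^2-t_d^2/2)_+}$ to both coordinates maps the diagrams of $P^{t_d}$ exactly to those of $P$. On the observed diagrams its error is at most $\varepsilon_d$. This also covers the Čech diagram in degree $0$.
* Given the observed points, one can subtract $2t_d^2$ from all squared distances in the formula $\operatorname{rad}^2=\max V$. The splitting in Proposition 2.1 shows that this recovers every Čech radius of $P$ to within $\xi_d+\varepsilon_d$.

## 4 The part of the curse that cannot be removed

We first show that the lift fills the cavity of a round sphere too early. We then surround the sphere with other clouds, chosen so that removing it hardly changes the lifted diagrams in any degree.

### 4.1 A cavity that is filled too early

Call $(r,b_0)$ *admissible* if $0<b_0<r$ and
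$$\sqrt2\,b_0\le h(r),\qquad \varrho:=\frac{b_0}{\sqrt{1-b_0^2/r^2}}<\min\{h(r),r^2,1\}.$$
For each $r>0$, every sufficiently small $b_0$ gives an admissible pair. The pair $(r_*,2\kappa_N)$ is admissible too. Indeed, for this pair Lemma 3.1 gives $h(r_*)>1.6\,b_0$, $\varrho<1.1\,b_0<0.43\,r_*$ and $r_*>0.55$. Also $b_0<0.23$, because $v_*(\omega-v_*)\le\omega^2/4$.

**Lemma 4.1.** *Let $(r,b_0)$ be admissible and $\varepsilon>0$. The sphere $\mathbb S$ of radius $r$ in $\mathbb R^{N+1}$ has a finite $\varepsilon$-dense subset $X_{\mathbb S}$ for which, in degree $N$,*
$$\tilde{\mathsf Z}(b_0)\subseteq\tilde{\mathsf B}(h(r)+\varepsilon).$$

*Proof.* Let $X_{\mathbb S}$ be $\eta$-dense and contain two poles $p_\pm$, where $\eta>0$ is small.

*Step 1: we move each cycle of $\tilde{\mathsf Z}(b_0)$ into $\check C(\eta)$.* For $1\le|\tau|\le N+1$ and $p\in\mathbb S$, let $a^\tau(p)$ be the vector $(\|x_i-p\|^2)_{i\in\tau}$, padded with zeros to length $N+1$. Put
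$$W_\tau=\{p\in\mathbb S:\Phi(a^\tau(p))\le\varrho^2\}.$$
These sets decrease as $\tau$ grows.

First, $W_\sigma\neq\emptyset$ if $|\sigma|=N+1$ and $f(\sigma)\le b_0$. To see this, write the minimizer in (3) as $\theta p$, with $p\in\mathbb S$ and $\theta\in[0,1]$. Then
$$\|x_i-\theta p\|^2=(1-\theta)^2r^2+\theta\|x_i-p\|^2.$$
Testing with $\theta\lambda+(1-\theta)u$ shows that $\Phi(\theta a)\ge\theta^2\Phi(a)$. With $\phi=\Phi(a^\sigma(p))$, we obtain
$$b_0^2\ge(1-\theta)^2r^2+\theta^2\phi\ge\frac{r^2\phi}{r^2+\phi}.$$
Hence $\phi\le\varrho^2$.

Second, $\langle x_i,p\rangle>0$ for $i\in\tau$ and $p\in W_\tau$. Otherwise an entry of $a^\tau(p)$ is at least $2r^2$. Put $\alpha=\min\{r^2,1\}$, and test with $(1-\alpha)u$ plus mass $\alpha$ on that entry. This gives $\Phi\ge2\alpha r^2-\alpha^2\ge\alpha^2>\varrho^2$, a contradiction.

So a convex combination of points of $W_\tau$ is nonzero, and projecting it radially to $\mathbb S$ does not decrease its inner products with the $x_i$, $i\in\tau$. On $\mathbb S$ we have $\|x_i-p\|^2=2r^2-2\langle x_i,p\rangle$. Since $\Phi$ is convex and nondecreasing, the projected point lies in $W_\tau$.

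Let $\mathcal K$ be generated by a cycle in $\tilde{\mathsf Z}(b_0)$. Send the barycenter of each $\tau\in\mathcal K$ into $W_\tau$, extend linearly over the barycentric subdivision, and project radially. This gives a continuous map $q:|\mathcal K|\to\mathbb S$ with $q(\mu)\in W_{\tau(\mu)}$, where $\tau(\mu)$ is the set of largest coordinates of $\mu$.

Apply Lemma 3.3 with
$$F_i=\{\mu:i\in\tau(\mu)\},\qquad G_i=\{\mu:\|x_i-q(\mu)\|\le\eta\}.$$
By (3) with $z=q(\mu)$ and Lemma 2.2, any $N+2$ points of $S(\sigma,\mu)$ have $f^2\le\varrho^2+\eta^2\le h(r)^2$. So the cycle is homologous in $\mathcal L(h(r))$ to a cycle $\zeta$ of $\check C(\eta)$.

*Step 2: we fill $\zeta$.* Write $\zeta=\zeta_++\zeta_-$, where $\zeta_+$ collects the simplices with a vertex in the closed hemisphere about $p_+$. Let $p*{}$ denote the cone operator of the augmented chain complex, so that $\partial(p*c)=c-p*\partial c$. Then $\zeta$ is the boundary of
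$$p_+*\zeta_++p_-*\zeta_-+p_-*(p_+*\partial\zeta_+).$$
Recall that $\partial\zeta_+=-\partial\zeta_-$. Each simplex of this chain therefore consists of one or two poles and a cluster of diameter at most $2\eta$ within $\sqrt2r+2\eta$ of those poles. Its pairwise distances exceed those of the simplex in (6) by at most $2\eta$. Hence its reduced radius is at most $h(r)+\varepsilon$ when $\eta$ is small. ∎

### 4.2 Clouds with a prescribed reduced pair

Fix a degree $j\ge1$. Put $k=j+1$ and $\theta_k=\sqrt{1-k^{-2}}$.

A *pyramid* consists of the vertices of a regular $j$-simplex of circumradius $b>0$ and an apex above its center. The height ranges from $0$ to that of the regular $k$-simplex, whose circumradius is $b/\theta_k$. Let $c_j(b)$ be the reduced radius of the whole pyramid of height $0$.

**Lemma 4.2.**

1. *Every $(b,c)$ with $b>0$ and $c_j(b)\le c\le b/\theta_k$ is the reduced pair of a pyramid in degree $j$.*
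2. *Every reduced pair $(b,c)$ of any cloud in degree $j$, with $b>0$, satisfies $c\ge c_j(b)$. For large $b$, the map (5) sends $(b,c_j(b))$ to the diagonal.*
3. *In the original diagram $\mathrm D_N$ of a pyramid, each death time is at most $\sqrt2$ times the corresponding birth time.*

*Proof.* (1) The $j$-cycles of a pyramid are spanned by its boundary. The base has the longest edges, so it is a facet of largest reduced radius. That radius is $b$, by (2). As the height varies, the reduced radius of the pyramid moves continuously from $c_j(b)$ to $b/\theta_k$.

(2) The basis cycle contains a simplex $\sigma$ with $f(\sigma)=b$. Since the cycle lies in $\tilde{\mathsf B}(c)$, $\sigma$ is a facet of some $\tau$ with $f(\tau)\le c$. Let $\lambda$ be optimal for $\sigma$ in (1). In the lift, the remaining vertex of $\tau$ has squared distance at least $1+\|\lambda\|^2\ge1+1/k$ from the $\lambda$-barycenter. Giving it weight $\alpha$ yields
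$$\operatorname{rad}_1(\tau)^2\ge\max_{0\le\alpha\le1}\big[(1-\alpha)\operatorname{rad}_1(\sigma)^2+\alpha(1-\alpha)(1+1/k)\big].$$
By symmetry, equality holds for the pyramid of height $0$. For large $b$ the maximum is at $\alpha=0$, so the lifted birth and death times coincide.

(3) Let $e$ be the edge length of the base. Below radius $e/2$, the Čech complex is contained in a star graph. At radius $e/\sqrt2$ it is a full simplex, since $V\le e^2/2$. ∎

The remaining pairs are realized by the boundary of a regular simplex with one corner cut off. The proof combines the arguments of Viviani's theorem and Sperner's lemma.

**Lemma 4.3.** *Let $0<b<\theta_kc$ and $0<\eta<c-b$. There is a cloud $X$ with a reduced pair in $[b,b+\eta]\times[c,c+\eta]$ in degree $j$, such that $\mathrm D_j(X)$ is within $\eta$ of $\{(b,c)\}$ and its other original diagrams are within $\eta$ of the empty diagram.*

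*Proof.* Let $w_0,\dots,w_k\in\mathbb R^k$ be unit vectors with pairwise inner products $-1/k$. They sum to zero. So do the unit vectors $w_i'=(w_i+w_0/k)/\theta_k$, $1\le i\le k$. Put $\ell=k(c-\theta_kb)$, which exceeds $c/k$. For $0\le i\le k$, define the compact convex set
$$A_i=\{x:\langle x,w_i\rangle=c,\ \ \langle x,w_l\rangle\le c\text{ for all }l,\ \ \langle x,w_0\rangle\ge-\ell\}.$$

For $y_i\in A_i$ and any $z$,
$$\sum_{i=0}^k\|y_i-z\|\ge\sum_{i=0}^k\langle y_i,w_i\rangle=(k+1)c,\qquad\sum_{i=1}^k\|y_i-z\|\ge\sum_{i=1}^k\langle y_i,w_i'\rangle\ge kb.\tag{8}$$
On the other hand, the points $cw_i\in A_i$ are at distance $c$ from $0$. For $i\ge1$, the points $-\ell w_0+bw_i'\in A_i$ are at distance $b$ from $-\ell w_0$. A subfamily omitting some $A_i$ with $i\ge1$ has the common point $-kcw_i$.

Thus the nerve of the closed $\rho$-neighborhoods of the $A_i$ is a disc for $\rho<b$, the sphere $\partial\Delta^k$ for $b\le\rho<c$, and the simplex $\Delta^k$ for $\rho\ge c$. The offsets of $A=\bigcup_iA_i$ therefore have the single pair $(b,c)$, in degree $j$.

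Let $X$ consist of a finite $\eta$-dense subset of each $A_i$, whose points receive the color $i$. Stability gives the claim about the original diagrams.

The coloring is a simplicial map to $\Delta^k$. It sends each $j$-cycle $\zeta$ to a multiple $\deg(\zeta)\,\partial\Delta^k$. By (2) and (8), a $j$-simplex with colors $1,\dots,k$ has $f\ge b$, and a $k$-simplex with all colors has $f\ge c$. Hence $\deg$ vanishes on $\tilde{\mathsf Z}(b')$ for $b'<b$, and on $\tilde{\mathsf B}(c')$ for $c'<c$.

The $\rho$-offset of $A$ lies in the $(\rho+\eta)$-offset of $X$, which lies in that of $A$. By naturality of the nerve theorem, the class of $A$ born at $b$ gives a cycle $\zeta\in\mathsf Z(b+\eta)\cap\mathsf B(c+\eta)$ with $\deg\zeta\ne0$. By (4), every basis element occurring in $\zeta$ has reduced pair at most $(b+\eta,c+\eta)$, coordinatewise. One of them has nonzero degree, so its reduced pair is at least $(b,c)$. ∎

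### 4.3 Lower bounds for stable corrections

**Theorem 4.4.** *Let $(r,b_0)$ be admissible and $\varepsilon>0$. There are clouds $X_0,X_1$ with the same number of points, in the same space $\mathbb R^s$, such that*

1. *$d_B(\mathbf D(X_0^1),\mathbf D(X_1^1))\le\varepsilon$;*
2. *$\mathrm D_N(X_1)$ has a point within $\varepsilon$ of $(0,r)$;*
3. *$\mathrm D_N(X_0)$ has no point with birth below $b_0-\varepsilon$ and death above $h(r)+\varepsilon$.*

*Proof.* We take $\varepsilon$ small and prove the claims with $3\varepsilon$ in place of $\varepsilon$. Let $X_{\mathbb S}$ be given by Lemma 4.1, and let $m$ be its number of points. Call a cloud *harmless* if its diagram $\mathrm D_N$ has no point with birth below $b_0-\varepsilon$ and death above $h(r)+2\varepsilon$.

*Step 1: chains to the diagonal.* Let $p\in\mathrm D_j(X_{\mathbb S}^1)$ with $j\ge1$, and let $(b,c)$ be its reduced pair. The points of $X_{\mathbb S}$ are distinct, so $b>0$. Move from $(b,c)$ straight down to $(b,c_j(b))$, and then follow the graph of $c_j$ to the right. By Lemma 4.2(2), the image of this path under (5) joins $p$ to the diagonal.

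Each point of the path is either the reduced pair of a pyramid or a limit of reduced pairs from Lemma 4.3. Pyramids are harmless, by Lemma 4.2(3) and admissibility. The clouds from Lemma 4.3 are needed only on the vertical part, and they are harmless when $\eta\le\varepsilon$. This is immediate for $j\ne N$. For $j=N$ it holds because Lemma 4.1 gives $b>b_0$ or $c\le h(r)+\varepsilon$.

We thus obtain a chain $p=p_0,p_1,\dots,p_l$ with steps of length at most $\varepsilon$, ending within $\varepsilon$ of the diagonal. Each $p_i$ with $i\ge1$ belongs to the lifted diagram of a harmless cloud in degree $j$. Let $\mathcal M$ be the finite list of these clouds, with a separate copy for every $p$ and $i$.

*Step 2: two lists of pieces.* The diagram $\mathrm D_0(X_{\mathbb S}^1)$ has $m-1$ points, and each dies at the lifted radius of an edge. Form the following lists.

* List $0$ consists of $\mathcal M$ and these $m-1$ edges, each regarded as a two-point cloud.
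* List $1$ consists of $\mathcal M$, the cloud $X_{\mathbb S}$, and $m-2$ one-point clouds.

The lists have equally many pieces and equally many points. Every piece of list $0$ is harmless.

Compare the unions of the lifted diagrams of the pieces. In degree $0$ they coincide. In higher degrees, shift each chain by one step. That is, match $p_i$ in list $1$ to $p_{i+1}$ in list $0$, and match $p_l$ in list $1$ to the diagonal. Match every other point to itself. The cost is at most $\varepsilon$.

*Step 3: assembling the clouds.* Place all pieces in a ball of radius $R$ about $0$ in some $\mathbb R^{s-1}$. For each list, put its $i$-th piece at height $i\ell$ along a new axis, where $\ell$ is large. This defines $X_0$ and $X_1$.

Consider a simplex whose lowest and highest pieces have indices $i<i'$. With or without the lift, its radius lies between $(i'-i)\ell/2$ and $(i'-i)\ell/2+(R^2+1)/\ell$. Replace this radius by $(i'-i)\ell/2$. For large $\ell$ the result is a filtration within $\varepsilon$ of the true one.

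Below $\ell/2$, the new complex is the disjoint union of the complexes of the pieces, and these become full simplices. From $\ell/2$ on, it is a union of full simplices on overlapping windows of consecutive pieces, so it is contractible. Its diagrams are therefore the unions of those of the pieces, together with copies of $(0,\ell/2)$ in degree $0$. The number of copies is the same for both lists.

This proves claims 1 and 3. Claim 2 follows from stability, because the sphere has the pair $(0,r)$. ∎

**Theorem 4.5.** *Let $\Psi$ be a stable correction.*

1. *For every $\kappa<\kappa_N$ there are clouds $X_0,X_1$, independent of $d$ and with the same $n,s$, such that*
$$\mathbb P\Big(\max_{i=0,1}\operatorname{err}(\Psi,t_dX_i)>\kappa t_d\Big)\to1$$
*when the same noise is added to both.*
2. *$\Psi$ does not have factor $\Lambda$ for any $\Lambda<\Lambda_N$.*

*Proof.* For the clouds of Theorem 4.4, Proposition 2.1 shows that the observed diagrams of $t_dX_0$ and $t_dX_1$ are within $2\varepsilon t_d$ with probability tending to $1$. The two outputs are then within $\chi(2\varepsilon)t_d$.

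(1) Take $(r,b_0)=(r_*,2\kappa_N)$. By claims 2 and 3 of Theorem 4.4 and Lemma 3.1,
$$d_B(\mathrm D_N(X_0),\mathrm D_N(X_1))\ge\min\{b_0,\ r_*-h(r_*),\ r_*/2\}-2\varepsilon=2\kappa_N-2\varepsilon.$$
So the two errors sum to at least $(2\kappa_N-2\varepsilon-\chi(2\varepsilon))t_d$. This exceeds $2\kappa t_d$ for small $\varepsilon$.

(2) Suppose that $\Psi$ has factor $\Lambda<\Lambda_N$. Choose an admissible pair with $r/h(r)>\Lambda^2$. We measure in units of $t_d$, and write $o(1)$ for quantities that vanish as first $d\to\infty$ and then $\varepsilon\to0$.

By claim 2, the output for $X_1$ has a point with birth $o(1)$ and death at least $r/\Lambda-o(1)$. By stability, so does the output for $X_0$. Hence $\mathrm D_N(X_0)$ has a point with birth $o(1)$ and death at least $r/\Lambda^2-o(1)$. At each step the point is too far from the diagonal, additively and multiplicatively, to be left unmatched. This contradicts claim 3. ∎

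### 4.4 A lower bound for arbitrary corrections

A discontinuous correction might separate diagrams that are merely close. We therefore construct clouds whose lifted diagrams are equal.

**Theorem 4.6.** *Let $N\ge1$, $n=N+4$ and $s=N+3$. There is $c_N>0$ such that every correction satisfies*
$$\liminf_{d\to\infty}\ \sup_P\ \mathbb P\big(\operatorname{err}(\Psi,P)>c_Nt_d\big)\ge\tfrac12.$$

*Proof.* Put $k=N+1$. Let $X^*\subseteq\mathbb R^k$ consist of the unit vectors $w_0,\dots,w_k$ from Lemma 4.3, which form a simplex $\sigma$, and the two points $\beta(w_0+w_1)$ and $\beta(w_0+w_2)$. Choose $\beta>0$ so that these two points have squared norm $1+1/(2k^2)$. Then $\beta>1/\sqrt2$.

*Step 1: two hidden edges.* Suppose that $z\neq0$ is critical and has $w_0,w_1$ in its contact set. Then
$$\alpha:=\langle z,w_0\rangle=\langle z,w_1\rangle=\max_i\langle z,w_i\rangle\ge\|z\|/k,$$
since $\sigma$ has inradius $1/k$. Every contact point $x$ has norm at least $1$, so $\langle x,z\rangle\ge\alpha$. Averaging gives $\|z\|^2\ge\alpha$, and hence $\alpha\ge1/k^2$. But $\beta(w_0+w_1)$ is not nearer to $z$ than $w_0$ is, so $(4\beta-2)\alpha\le1/(2k^2)$. This is a contradiction. The same argument applies to $w_0,w_2$.

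We describe a cloud by its vector $D=(D_{il})$ of squared distances. A limit of critical points of converging clouds is critical, and $0$ is interior to $\sigma$. So the vector $D^*$ of $X^*$ has a neighborhood $U$ with the following property.

(a) For clouds in $U$, the only contact set of a critical point that can contain the edge $01$ or $02$ is $\sigma$.

In $X^*$, the facets of $\sigma$ have radius less than $1$. Every simplex other than $\sigma$ whose convex hull contains $0$ has radius greater than $1$. Shrink $U$ so that these strict comparisons with $\operatorname{rad}(\sigma)$ persist. Just before $\operatorname{rad}(\sigma)$, the complex then contains $\partial\sigma$. Using the positions in $X^*$, it maps linearly into $\mathbb R^k\setminus\{0\}$, where $\partial\sigma$ is not a boundary. This gives a second property.

(b) For clouds in $U$, $\operatorname{rad}(\sigma)$ is a death time in degree $N$.

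*Step 2: an invisible deformation.* Fix a small $t>0$. Start from the affinely independent cloud $(X^*)^t$, in which the edges of $\sigma$ have a common squared length $\ell$. Add $x$ to $D_{01}$ and subtract $x$ from $D_{02}$. For small $x$, this cloud and its lift by $t$ both lie in $U$. On $\sigma$,
$$V(\lambda)=\tfrac\ell2(1-\|\lambda\|^2)+x\lambda_0(\lambda_1-\lambda_2).$$
The maximizer is near $u$ and satisfies $\lambda_1-\lambda_2=2x\lambda_0/\ell$. The partial derivatives of $\operatorname{rad}(\sigma)^2$ in $D_{01}$ and $D_{02}$ are $\lambda_0\lambda_1$ and $\lambda_0\lambda_2$. Their ratio is $1+2x/\ell+O(x^2)$. For $\operatorname{rad}_t(\sigma)^2$ the same holds with $\ell+2t^2$ in place of $\ell$.

Fix a small $x\ne0$ for which the two ratios differ. Near this cloud, we may replace the coordinates $D_{01},D_{02}$ by $\operatorname{rad}_t(\sigma)$ and $\operatorname{rad}(\sigma)$.

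Now vary $\operatorname{rad}(\sigma)$ alone, within a coordinate box. By (a), the birth and death times of the lift stay in a fixed finite set. Its diagrams vary continuously, so $\mathbf D(X^t)$ is constant. By (b), $\mathrm D_N(X)$ is not constant.

Hence there are two small coordinate boxes $Q_0,Q_1$, translates of each other in the direction of $\operatorname{rad}(\sigma)$, and a constant $c_N>0$, such that
$$d_B(\mathrm D_N(X_0),\mathrm D_N(X_1))>2c_Nt\qquad(X_0\in Q_0,\ X_1\in Q_1).\tag{9}$$
For $X$ uniform in $Q_i$, the law of $\mathbf D(X^t)$ does not depend on $i$.

*Step 3: restoring the noise.* Realize $X=X(D)$ in $\mathbb R^{n-1}$ smoothly in $D$. Draw it uniformly from $Q_0$ or from $Q_1$, and put $P=(t_d/t)X$. The squared distances of $(t/t_d)P'$ are
$$D_{il}+\frac{2t}{t_d}\langle X_i(D)-X_l(D),e_i-e_l\rangle+\frac{t^2}{t_d^2}\|e_i-e_l\|^2,$$
where $X_i(D)$ now denotes the $i$-th point. The middle term involves only $s$ coordinates of the noise. As a function of $D$, this vector therefore converges in probability to $(D_{il}+2t^2)$, in the $C^1$ norm near the boxes.

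The vector $D$ has a density and is independent of the noise. By change of variables, the law of the rescaled observed squared distances converges in total variation to that of $(D_{il}+2t^2)$. So the two laws of $\mathbf D(P')$ are at total variation distance $o(1)$.

By (9), no output is within $c_Nt_d$ of an original diagram from each box. The two average probabilities of failure thus sum to at least $1-o(1)$. ∎

## 5 Discussion

For stable corrections, the Čech error found in [11] splits into a large part that can be removed and a small part of the same order that cannot. Table 1 gives the constants.

**Table 1.** Worst-case errors in degree $N$. The first two rows are in units of $\sqrt{\nu d}$.

| | $N=1$ | $N=2$ | $N=3$ | $N\to\infty$ |
|---|---|---|---|---|
| No correction, at least | 0.707 | 0.816 | 0.866 | 1 |
| Best stable correction, $\kappa_N$ | 0.0173 | 0.0323 | 0.0432 | 0.1062 |
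| Best stable factor, $\Lambda_N$ | 1.030 | 1.075 | 1.118 | $\infty$ |

Three questions remain open.

1. The sample size, essential dimension and diameter of the clouds in Theorem 4.4 grow as $\varepsilon\to0$. We do not know the optimal constants when these are prescribed.
2. For arbitrary corrections we have only placed the optimal constant in $(0,\kappa_N]$. Algebraic relations between exact birth and death times might allow an unstable correction to do better than $\kappa_N$.
3. Our corrections use a known variance common to all points. It would be useful to have analogues for the heterogeneous noise of [12].

## Appendix A Proof of the geometric inequality

*Proof of Theorem 3.2.* Let $R$ be the radius of the smallest enclosing ball. We may assume $R>0$. Put $a_i=\|y_i\|^2$, $\bar a=u\cdot a$ and $Y=\Phi(a)$, so that $0<\bar a\le Y\le R^2$.

There is a probability vector $\mu$, supported where $a_i=R^2$, with $y_\mu=0$. The triangle inequality gives $\mu_i\le1/2$. Suppose that a probability vector $\lambda$ satisfies $\lambda\ge(1-w)\mu$ entrywise, with $w\in[0,1]$. The Cauchy–Schwarz inequality, with the weights $\lambda-(1-w)\mu$, gives
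$$\|y_\lambda\|^2\le w\big(\lambda\cdot a-(1-w)R^2\big)\le w^2\,\lambda\cdot a.\tag{10}$$
Since $1/m\ge(1-\omega)/2$, we have $u\ge(1-\omega)\mu$. Hence $\bar a\ge(1-\omega)R^2$, and (10) yields
$$f^2\ge V(u)\ge(1-\omega)(\bar a+\omega R^2)\ge(1-\omega)Y.\tag{11}$$

Put $\Sigma=\sqrt{1+\omega^2}$ and $Y_0=(\Sigma-1)/(2\omega)$, so that $4Y_0(1+\omega Y_0)=\omega$.

*Step 1: the case $Y\ge Y_0$.* The maximizer in $\Phi(a)$ has the form $\lambda_i^*=(a_i-\theta)_+/2$ for some $\theta$. Its largest entry $\ell$ is therefore taken on all of the support of $\mu$. So $1/m\le\ell\le1/2$, and $w:=1-2\ell$ lies in $[0,\omega]$.

We have $\lambda^*\ge(1-w)\mu$. Using $\|\lambda^*\|^2\le\ell=\lambda^*\cdot\mu$ and $\|\mu\|^2\le1/2$, we also get
$$\|\lambda^*-\mu\|^2\le\frac w2,\qquad S:=\lambda^*\cdot a=Y+\|\lambda^*-u\|^2\le Y+\frac{\omega-w}2.$$

Take $\lambda=(1-\alpha)\lambda^*+\alpha\mu$ with $\alpha\in[0,1]$. At $\lambda^*$, the gradient of the objective defining $\Phi$ is constant on the support of $\lambda^*$. Hence
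$$\lambda\cdot a-\|\lambda-u\|^2=Y-\alpha^2\|\lambda^*-\mu\|^2.$$
Also $V(\lambda)=\lambda\cdot a-(1-\alpha)^2\|y_{\lambda^*}\|^2$. By (10),
$$f^2\ge Y-\min_\alpha\left[\frac{\alpha^2w}2+(1-\alpha)^2w^2S\right]=Y-L(w,S),\qquad L(w,S)=\frac{w^2S}{1+2wS}.$$

The function $L$ is nondecreasing in $S$. Along the line $S=Y+(\omega-w)/2$, its derivative in $w$ is
$$\frac{w\,\big(4S(1+wS)-w\big)}{2(1+2wS)^2}.$$
This is nonnegative for $w\in[0,\omega]$. Indeed, $S\ge Y_0$, and $4Y_0(1+wY_0)-w$ is affine in $w$, positive at $0$ and zero at $\omega$. Therefore
$$f^2\ge Y-L(\omega,Y)=h(\sqrt Y)^2.\tag{12}$$
Both claims now follow from Lemma 3.1 and the bound $r/h(r)\le\Lambda_N^2$.

*Step 2: an estimate for $Y<Y_0$.* Put $\vartheta=Y/Y_0$. The points $y_i/\sqrt\vartheta$ satisfy $\Phi(a/\vartheta)\ge Y_0$. By (12), some $\lambda$ has
$$V(\lambda)/\vartheta-\|\lambda-u\|^2\ge h(\sqrt{Y_0})^2=Y_0(1-\omega^2/\Sigma).$$
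Test $f$ with $\vartheta\lambda+(1-\vartheta)u$. The concavity of $V$ and (11) give
$$f^2\ge\vartheta^2Y_0(1-\omega^2/\Sigma)+(1-\vartheta)(1-\omega)Y=(1-\omega)Y+CY^2,\tag{13}$$
where $C=2(\Sigma+1-\omega-\omega/\Sigma)$.

As a function of $\omega\in[0,1]$, $C$ is convex, because $\Sigma$ is convex and $\omega/\Sigma$ is concave. At $\omega=1$ it has value $\sqrt2$ and slope $2^{-1/2}-2$. With $x=1-\omega$, we conclude that
$$C\ge1.414+1.29x.\tag{14}$$

*Step 3: the additive bound for $Y<Y_0$.* By (3), we may write $f=(1-p)\sqrt Y$ with $p\in[0,1]$. Then (13) reads $CY\le\omega-2p+p^2$. In particular, $p=\omega\beta$ for some $\beta\in[0,1]$. Thus
$$(\sqrt Y-f)^2=p^2Y\le\frac{\omega^3\beta^2(1-2\beta+\omega\beta^2)}C\le\frac{\omega^3\beta^2(1-\beta)^2}C\le\frac{\omega^3}{16C}.$$

Taking $v=3\omega/5$ in the definition of $\kappa_N$ gives
$$(2\kappa_N)^2\ge\frac{0.0288\,\omega^3}{1-0.36\,\omega^2}.$$
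It remains to check that $0.4608\,C\ge1-0.36\,\omega^2$. By (14), the difference is at least $0.0115-0.126x+0.36x^2$. This quadratic has negative discriminant, so it is positive. Hence $\sqrt Y\le f+2\kappa_N$.

*Step 4: the multiplicative bound for $Y<Y_0$.* We must show that $f^2\ge(1-\omega^2)Y$. If $Y\ge\omega(1-\omega)$, this follows from (13) and $C\ge1$.

Otherwise $\bar a<\omega(1-\omega)$. Dropping the sign constraints in the definition of $\Phi$, and using $m\le2/(1-\omega)$, we get
$$Y-\bar a\le\frac14\sum_i(a_i-\bar a)^2\le\frac m4\,\bar a\,(R^2-\bar a)\le\frac\omega2(R^2-\bar a).$$
Hence $(1+\omega)Y\le\bar a+\omega R^2$, and (11) completes the proof. ∎
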